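# Majority Vote as the Limit of Typical State Concentration in Robust Unbiased Kauffman-type Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly a randomly connected network of unbiased binary units can concentrate its states when the units are robust, i.e., when no single input is likely to flip the output. We count the initial states that merge with a typical initial state within $t$ steps. The network is drawn once and iterated, and both $t$ and the number $K$ of inputs per unit are fixed as the number $n$ of units grows. For every sufficiently robust choice of unbiased Boolean functions, we prove that the count is at most $e^{(\gamma_t+\epsilon)n}$, where $\gamma_t$ is given by a scalar recursion. Majority vote networks attain $\gamma_t$ as $K\to\infty$, so the bound is optimal for every $t$. No Markov assumption is used. We also prove that $\gamma_t\le(\ln 2)/2$ for all $t$.

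## I. Introduction

Randomly connected binary units serve as minimal models of gene regulation [1] and of neural activity [2]. Their dynamics is usually not invertible. Different initial states run together, and the network gradually forgets where it started.

Amari, Ando, Toyoizumi, and Masuda [3] proposed the exponent $c_t$ of the mean number of $t$-step ancestors as a measure of the quickness of this process. They calculated it by treating the distance between two orbits as a Markov chain, an approximation also used in Refs. [4–6]. They compared Boolean and majority vote networks, each with sparse and dense connectivity, and concluded that only relatively dense majority vote networks combine quickness with robustness. This leaves open whether some other robust unit is quicker than the majority vote.

Two bodies of rigorous work are close to this question. The Majority is Stablest theorem [7], which rests on Borell's inequality [8], says that the majority vote is asymptotically the most stable unbiased function with small influences. A Gaussian analog holds for mutual information [9]. When the inputs carry random signs, the theorem bounds the distance law and hence $c_1$. It does not control a network that is used repeatedly, because each unit has then helped to produce the state on which it acts. On the other hand, entropies have been calculated for perceptrons [10,11], for multilayer models with independent Gaussian layers [12,13], and for classes of random factor graphs [14]. These results do not optimize over the units or allow the same layer to be iterated.

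In this paper, we show that majority vote networks asymptotically maximize the typical number of ancestors among networks of robust unbiased units. The result holds for every fixed number of steps, with the size of the network tending to infinity before the number of inputs per unit. To this end, we prove a version of Majority is Stablest in which the observer also sees the earlier outputs of the unit, and we apply it to one time step after another.

## II. Model

The state $\mathbf x(t)\in\{1,-1\}^n$ evolves according to

$$x_i(t+1)=f_i(\mathbf x(t)),\qquad f_i(\mathbf x)=g_i(x_{j_{i1}},\ldots,x_{j_{iK}}).\tag{1}$$

The indices $j_{ik}$ are uniform on $\{1,\ldots,n\}$, the functions $g_i:\{1,-1\}^K\to\{1,-1\}$ have an arbitrary common law $\nu$, and $\mathbf x(0)$ is uniform. All these choices are independent. We identify $f_i$ with its function and its indices, and write $f=(f_1,\ldots,f_n)$. The same $f$ is used at every step. We keep $K$, $\nu$, and $t$ fixed as $n\to\infty$. The probability that no unit has a repeated input is then bounded below, so our statements in probability also hold for distinct inputs.

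We call $g$ unbiased if its mean on uniform inputs is zero, and $\nu$ unbiased if it is supported on such functions. The influence $\mathrm{Inf}_k(g)$ is the probability that flipping the $k$th input flips the output. This flip probability is the measure of robustness in Ref. [3]. Because its average over $k$ can be reduced by adding idle inputs, we use

$$\tau(\nu)=E\max_k\mathrm{Inf}_k(g).\tag{2}$$

A majority vote network has $g(\mathbf y)=\mathrm{sgn}\sum_k w_ky_k$ with independent standard Gaussian weights. It is unbiased, and $\tau(\nu)\to0$ as $K\to\infty$ by the Berry–Esseen theorem.

## III. Typical exponent of state concentration

The number of initial states that have merged with $\mathbf x(0)$ by time $t$ is

$$S_t=|f^{-t}\mathbf x(t)|.\tag{3}$$

The exponent $c_t$ is the growth rate of $ES_t$. Over general robust units, this mean can be dominated by rare states. For example, take the majority vote with $K$ odd and all weights equal to 1. A state whose components average at least $\delta$ is mapped to $(1,\ldots,1)$ with probability at least $(1-e^{-K\delta^2/2})^n$. Choosing $\delta=K^{-1/4}$ shows that the growth rate of $ES_1$ tends to its largest possible value, $\ln2$. Therefore, we study the typical value of $S_t$.

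We write $H$ for entropy and $I$ for mutual information, and $H(p)$ for the binary entropy. Let $\psi_\beta(p)=I(U;\sqrt\beta U+N)$, where $U=\pm1$ equals 1 with probability $p$ and $N$ is standard Gaussian. Let $\psi_\infty(p)=H(p)$. Both $\psi_\beta$ and $H-\psi_\beta$ are concave and symmetric about $1/2$, so

$$0\le H(p)-\psi_\beta(p)\le\epsilon_\beta\equiv\ln2-\psi_\beta(1/2),\tag{4}$$

and $\epsilon_\beta\to0$ as $\beta\to\infty$.

For a standard Brownian motion $W$ and $0\le z\le1$, put

$$p_z=\mathrm{Prob}\{W_1>0\mid W_{1-z}\},\qquad\Psi_\beta(z)=E\psi_\beta(p_z).\tag{5}$$

This is the information supplied by a noisy majority vote when a fraction $z$ of the variance of its field is unknown. Föllmer's entropy formula [15] gives

$$\Psi_\beta(z)=\frac12\int_{1-z}^1Ev_u^2\,du,\qquad v_u=E\left[\frac{W_1-W_u}{1-u}\;\Big|\;Y,W_{[0,u]}\right],\tag{6}$$

where $Y$ is the observation of $\mathrm{sgn}\,W_1$. Because $v_u$ is a martingale, $Ev_u^2$ is nondecreasing. Hence $\Psi_\beta$ is continuous, nondecreasing, and concave (see also Ref. [11]).

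We define $\Psi_\beta^*(r)=\max_{0\le z\le1}[\Psi_\beta(z)-rz/2]$ and

$$h_0(\beta)=\psi_\beta(1/2),\qquad h_s(\beta)=\inf_{0\le r<\infty}\left[h_{s-1}(r)+\Psi^*_\beta(r)\right],\qquad\gamma_t=\ln2-h_t(\infty).\tag{7}$$

Each $h_s$ is continuous on $[0,\infty]$. Recursions of this kind describe independent Gaussian layers [12,13]. For comparison, the Markov formula of Ref. [3] for dense majority vote networks is

$$c_t^{\rm M}=\max_{d_0,\ldots,d_{t-1};\ d_t=0}\left[H(d_0)-\sum_{s=1}^tD\big(d_s\|\varphi(d_{s-1})\big)\right],\tag{8}$$

where $D$ is the binary relative entropy and $\varphi(d)=(2/\pi)\sin^{-1}\sqrt d$.

We prove the following statements for every $t\ge1$ and $\epsilon>0$.

**(i)** *There is $\tau=\tau(t,\epsilon)>0$ such that, for every $K$ and every unbiased $\nu$ with $\tau(\nu)\le\tau$,*

$$\lim_{n\to\infty}\mathrm{Prob}\left\{S_t\le e^{(\gamma_t+\epsilon)n}\right\}=1.$$

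**(ii)** *For majority vote networks with any sufficiently large fixed $K$,*

$$\lim_{n\to\infty}\mathrm{Prob}\left\{\left|n^{-1}\ln S_t-\gamma_t\right|\le\epsilon\right\}=1.$$

**(iii)** *The optimal exponent satisfies $0.07<\gamma_t\le c_t^{\rm M}\le(\ln2)/2$.*

## IV. Information law for a single unit

An observer of the network may know how the present value of an input is related to its past values. The earlier outputs of a unit then help to predict its next output. We first bound this effect.

Let $\mathcal V$ be a finite set and $\mathcal X=\mathcal V\times\{1,-1\}$. We think of $X=(V,y)\in\mathcal X$ as the past and the present of one input, and denote the corresponding basis vector of $\mathbb R^{\mathcal X}$ by $\mathbf e_X$. For a positive semidefinite matrix $R$, define

$$\sigma(R)=\frac14\min_{v\in\mathcal V}\left\|R^{1/2}(\mathbf e_{v,1}-\mathbf e_{v,-1})\right\|^2.\tag{9}$$

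The function $\sigma$ is homogeneous and superadditive. Let $\mathcal T$ be the compact set of matrices $\Gamma\succeq0$ with $\sigma(\Gamma)\ge1$ and $\mathrm{tr}\,\Gamma\le|\mathcal X|^3$.

Let $X$ be uniform, let $M$ be an observation of $X$ with finitely many values, and put $\Sigma=E\,\mathrm{Cov}(\mathbf e_X\mid M)$. Suppose that, for some $z\in[0,1]$,

$$\mathrm{tr}(\Gamma\Sigma)\ge z\quad\text{for all }\Gamma\in\mathcal T.\tag{10}$$

Let $(\mathbf M,\mathbf V,\mathbf y)$ consist of $K$ independent copies of $(M,V,y)$. Let $B$ be any function of $\mathbf V$ with at most $|\mathcal V|$ values, and put $p=\mathrm{Prob}\{g(\mathbf y)=1\mid\mathbf M,B\}$.

*For every $\epsilon>0$ there is $\tau'>0$, depending only on $\epsilon$ and $|\mathcal V|$, such that every unbiased $g$ with all influences at most $\tau'$ satisfies*

$$E\psi_\beta(p)\ge\Psi_\beta(z)-\epsilon\quad\text{for all }\beta.\tag{11}$$

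To prove this, we may assume that $z\ge z_0$, where $z_0>0$ satisfies $\Psi_\infty(z_0)\le\epsilon$. Put $\rho=\sqrt{1-z}$. Following Refs. [16,17], we use

$$J(a,\theta)=\mathrm{Prob}\{N_1\le\Phi^{-1}(a),\ N_2\le\Phi^{-1}(\theta)\},$$

where $N_1,N_2$ are standard Gaussians with correlation $\rho$ and distribution function $\Phi$. The function $J$ is 1-Lipschitz in each argument, and $J(a,\theta)\ge a\theta$. Direct differentiation gives $J_{11},J_{22}\le0$ and $J_{11}J_{22}=\rho^2J_{12}^2$.

Let $G=[1+g(\mathbf y)]/2$. It suffices to show that, for any given $\epsilon_1>0$ and small enough $\tau'$,

$$E[G\Theta]\le J(1/2,E\Theta)+\epsilon_1\tag{12}$$

for every function $\Theta$ of $(\mathbf M,B)$ with values in $[0,1]$. Indeed, the choice $\Theta=1\{p>\lambda\}$ then gives $E(p-\lambda)_+\le E(p_z-\lambda)_++\epsilon_1$. We also have $Ep=Ep_z=1/2$ and

$$\psi_\beta(p)=\int_0^1[\min(p,\lambda)-p\lambda]\,[-\psi_\beta''(\lambda)]\,d\lambda,\qquad0\le-\psi_\beta''(\lambda)\le\frac1{\lambda(1-\lambda)}.$$

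Thus $\Psi_\beta(z)-E\psi_\beta(p)\le\int_0^1\min\{1,\epsilon_1/[\lambda(1-\lambda)]\}\,d\lambda$, which tends to zero with $\epsilon_1$.

We prove Eq. (12) in three steps. Note that $\Theta$ is a sum of at most $|\mathcal V|$ products $a(\mathbf M)b(\mathbf V)$ of functions with values in $[0,1]$. Constants $C$ in this section do not depend on $K$, $g$, $\Theta$, or the law of $M$.

**First, we smooth $G$.** Let $X'$ be an independent copy of $X$ given $M$. Join two points of $\mathcal X$ if $(X,X')$ equals that pair with probability at least $\delta_1=z_0/(4|\mathcal X|^2)$. Some connected component contains both $(v_0,1)$ and $(v_0,-1)$ for some $v_0$. Otherwise, the matrix $\Gamma$ with entries 2 within components and 0 between them would belong to $\mathcal T$ and satisfy $\mathrm{tr}(\Gamma\Sigma)\le2|\mathcal X|^2\delta_1<z$.

For any function $u$ on $\mathcal X$, the Cauchy–Schwarz inequality along a connecting path gives

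$$E\,\mathrm{Var}(u\mid M)=\tfrac12E[u(X)-u(X')]^2\ge\frac{\delta_1}{|\mathcal X|}[u(v_0,1)-u(v_0,-1)]^2\ge\delta_1\|P_0u\|_2^2,$$

where $P_0$ is the orthogonal projection in $L^2(\mathcal X)$ onto $y1\{V=v_0\}$. Therefore, the operator $Tu=E[E[u\mid M]\mid X]$ satisfies $0\preceq T\preceq1-\delta_1P_0$, and this order passes to tensor powers. For a function $u(\mathbf y)$ with Fourier coefficients $\hat u(S)$ and for $|b|\le1$, we obtain

$$\big\|E[u(\mathbf y)b(\mathbf V)\mid\mathbf M]\big\|_2^2\le\sum_S\hat u(S)^2\left(1-\delta_1/|\mathcal V|\right)^{|S|}.$$

Let $\tilde G\in[0,1]$ be obtained from $G$ by the noise operator that multiplies $\hat G(S)$ by $(1-\delta_2)^{|S|}$. Taking $u=G-\tilde G$, for which $|\hat u(S)|\le\delta_2|S||\hat G(S)|$, gives

$$|E[(G-\tilde G)\Theta]|\le\delta_2|\mathcal V|^2/\delta_1.\tag{13}$$

**Second, we isolate a part of $y$ that $\Theta$ can hardly detect.** Choose $\chi$ to minimize $E\,\mathrm{Var}(y-\chi(V)\mid M)$. If two consecutive values of $\chi$ differ by more than 2, shrinking that gap to 2 does not increase any distance between values of $y-\chi(V)$. We may thus assume that $0\le\chi\le|\mathcal X|-2$. The outer product of the vector $(y-\chi(v))_{v,y}$ with itself then belongs to $\mathcal T$. Put

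$$\xi=y-\chi(V)-E[y-\chi(V)\mid M].$$

Minimality, orthogonality, and Eq. (10) give

$$E[\xi\mid M]=E[\xi\mid V]=0,\qquad|\xi|\le C,\qquad E(y-\xi)^2=1-E\xi^2\le\rho^2.\tag{14}$$

We claim that any functions $a$ and $b$ of a single coordinate satisfy

$$|E[\xi\,a(M)b(V)]|\le C\left[E\,\mathrm{Var}(a\mid V)+E\,\mathrm{Var}(b\mid M)\right].\tag{15}$$

The array $E[\xi;M=m,V=v]$ has zero row and column sums, so it is a circulation on a bipartite graph. Decompose it into simple cycles that follow the direction of the flow. The cycles through an edge $(m,v)$ then have total weight at most $C\,\mathrm{Prob}\{M=m,V=v\}$.

Each cycle has at most $2|\mathcal V|$ edges. Per unit weight, it contributes $\sum_l[a(m_l)-a(m_1)][b(v_l)-b(v_{l-1})]$. The absolute value of this sum is at most

$$\Big(\sum|a(m)-E[a\mid V=v]|\Big)\Big(\sum|b(v)-E[b\mid M=m]|\Big),$$

where both sums run over the edges of the cycle. This product is at most $|\mathcal V|$ times the sum of the squares of all the summands. Adding over the cycles proves Eq. (15).

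To extend Eq. (15) to $K$ coordinates, we use the dependency-breaking device of communication complexity [18]. Let $\mathcal F_k$ be generated by $(M_j,V_j,y_j)_{j\le k}$. Let $Z_j$ reveal either $M_j$ or $V_j$ according to a fair coin. Let $a_k$ and $b_k$ be the conditional means of $a(\mathbf M)$ and $b(\mathbf V)$ given $\mathcal F_k$, all coins, and $(Z_j)_{j>k}$. Both sequences are martingales. Under this conditioning $\mathbf M$ and $\mathbf V$ are independent, so the conditional mean of $ab$ is $a_kb_k$.

Given $\mathcal F_{k-1}$ and $(Z_j)_{j>k}$, the variable $a_k$ is a function of $M_k$, and $b_k$ is a function of $V_k$. The two variances in Eq. (15) have expectations $2E(a_k-a_{k-1})^2$ and $2E(b_k-b_{k-1})^2$. Summing over $k$ and over the products that make up $\Theta$, we obtain

$$\sum_{k=1}^KE\big|E[\xi_k\Theta\mid\mathcal F_{k-1}]\big|\le C.\tag{16}$$

**Third, we follow $J$ along two martingales,** adapting the induction of Ref. [17]. Let $A_k=E[\tilde G\mid\mathcal F_k]$ and $\Theta_k=E[\Theta\mid\mathcal F_k]$. We have $A_k-A_{k-1}=\omega_ky_k$ with $\omega_k$ predictable. Let $\omega_k^0$ be the corresponding coefficient for $G$. Hypercontractivity [19] gives $\|\omega_k\|_q\le\|\omega_k^0\|_2$ for $q=1+(1-\delta_2)^{-2}>2$. Because $\|\omega_k^0\|_2^2\le\tau'$ and $\sum_k\|\omega_k^0\|_2^2\le1$,

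$$\mathrm{Prob}\{\max_k|\omega_k|>\eta\}\le\eta^{-q}\tau'^{(q-2)/2}.\tag{17}$$

Stop $A_k$ just before the first coefficient that exceeds $\eta$ in absolute value. Then rescale both martingales affinely from $[0,1]$ to $[\delta_3,1-\delta_3]$. On this square the derivatives of $J$ up to third order are bounded, uniformly in $z\ge z_0$.

Write $E'=E[\,\cdot\mid\mathcal F_{k-1}]$, $\Delta=\Theta_k-\Theta_{k-1}$, and $d^2=E'[\Delta^2;|\Delta|\le\sqrt\eta]$. We use Taylor's formula, and for $|\Delta|>\sqrt\eta$ the concavity of $J$ in its second argument, to obtain

$$E'J(A_k,\Theta_k)-J(A_{k-1},\Theta_{k-1})\le\tfrac12J_{11}\omega_k^2+J_{12}\omega_kE'[y_k\Delta]+\tfrac12J_{22}d^2+C\sqrt\eta\,(\omega_k^2+E'\Delta^2).$$

By Eq. (14),

$$|E'[y_k\Delta]|\le\rho d+C\eta^{-1/2}E'\Delta^2+|E'[\xi_k\Theta]|.$$

The term $\rho d$ combines with the $J_{11}$ and $J_{22}$ terms into a nonpositive quadratic form. The other two terms are multiplied by $|\omega_k|\le\eta$. The sums of $E\omega_k^2$ and of $E\Delta^2$ over $k$ are at most 1, so Eq. (16) yields

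$$E[A_K\Theta_K]\le EJ(A_K,\Theta_K)\le J(1/2,\Theta_0)+C\sqrt\eta.$$

Undoing the rescaling costs $O(\delta_3)$, and Eqs. (13) and (17) bound the costs of smoothing and stopping. Choosing $\delta_2$, $\delta_3$, $\eta$, and $\tau'$ in this order proves Eq. (12), and hence Eq. (11).

## V. Information in state transitions

We return to a network with unbiased $\nu$. From now on, constants may depend on $K$.

We call $(x_j(0),\ldots,x_j(s))$ the history of unit $j$ up to time $s$. With probability $1-o(1)$, the input neighborhoods of depth $s$ of two given units are disjoint trees. In that case all entries of the two histories depend on disjoint sets of initial bits. Each entry is uniform because the functions are unbiased. By Chebyshev's inequality, the empirical distribution of the histories converges in probability to the uniform distribution.

To observe a history $X$ through a matrix $R\succeq0$ means to see $R^{1/2}\mathbf e_X$ plus independent standard Gaussian noise. Let $Y_j$ be such an observation of the history of unit $j$ up to time $s$, and define

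$$I_s(R)=n^{-1}I(\mathbf x(0);Y_1,\ldots,Y_n\mid f).$$

In Eq. (9), the last entry of a history plays the role of $y$. We denote by $\Gamma_0$ the outer product of the vector $(y)_{v,y}$ with itself. Observing through $\beta\Gamma_0$ amounts to seeing $\sqrt\beta x_j(s)+N_j$.

Independent observations through $R$ and $R'$ are equivalent to one through $R+R'$. Moreover, the information in a Gaussian observation is at most half the total variance of its signal. Hence $I_s$ is Lipschitz in $R$, uniformly in $n$.

Fix $s\ge1$ and $R$, and put $\beta=\sigma(R)$. Let $X_j\in\mathcal X=\{1,-1\}^s$ be the history up to time $s-1$, and write $\mathbf X=(X_j)_j$ and $U_i=x_i(s)$. For $0\le\alpha\le1$ and a matrix $Q\succeq0$ indexed by $\mathcal X$, let the data $\mathcal O$ consist of:

- the network $f$;
- each $Y_i$, shown independently with probability $\alpha$;
- an observation of every $X_j$ through $Q$;
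- the exact values of $X_j$ at $m$ independent uniform sites, where $m$ is uniform on $\{0,\ldots,L-1\}$ and $L=\lfloor\sqrt n\rfloor$.

The last item is the pinning perturbation of Refs. [14,20]. Put $\iota=\ln[2^n\mathrm{Prob}(\mathbf x(0)\mid\mathcal O)]$ and $F(\alpha,Q)=E\iota/n$. The pins increase $\iota$ by a nonnegative amount with mean at most $Ls\ln2$. Therefore,

$$F(1,0)=I_s(R)+o(1),\qquad F(0,Q)=I_{s-1}(Q)+o(1).\tag{18}$$

All error terms in this section are uniform in $\alpha$ and in $Q$ from a bounded set.

We first show that

$$E|\iota-E\iota|=O(\sqrt n).\tag{19}$$

Without pins, $e^{-\iota}$ is an average over initial states of a product of Gaussian likelihood ratios, one for each unit. The logarithm of the $j$th ratio is bounded in absolute value by $C(1+\|N_j\|)$, where $N_j$ collects the noises at $j$. Resample everything attached to unit $j$, including $f_j$ and $x_j(0)$. For every initial state, only the ratios of units reachable from $j$ within $s$ links can change. The number of these units has a bounded second moment. The Efron–Stein inequality gives variance $O(n)$, and Eq. (19) follows.

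For $s=t$, $R=\beta\Gamma_0$, $\alpha=1$, $Q=0$, and no pins, Bayes' rule reads

$$\ln S_t=n\ln2-\iota+\ln\mathrm{Prob}(\mathbf x(t)\mid\mathcal O).$$

The last term is nonpositive and has mean at least $-n\epsilon_\beta$ by Eq. (4). Since $\beta$ is arbitrary,

$$E|\ln S_t-E\ln S_t|=o(n),\qquad\left|n^{-1}E\ln S_t-\ln2+I_t(\beta\Gamma_0)\right|\le\epsilon_\beta.\tag{20}$$

Thus it suffices to estimate $I_t$.

Let $\mu_j$ be the conditional law of $X_j$ given $\mathcal O$, and let $\pi$ be the empirical distribution of $\mu_1,\ldots,\mu_n$. It defines a pair $(M,X)$ by drawing $M$ from $\pi$ and then $X$ from $M$. We write $\Sigma(\pi)=E\,\mathrm{Cov}(\mathbf e_X\mid M)$ for this pair.

Add to $\mathcal O$ observations through $\eta\Gamma$, where $\eta>0$ is fixed. The conditional mean, given $\mathcal O$, of the increase in $\iota$ is at most $(n\eta/2)\,\mathrm{tr}(\Gamma\Sigma(\pi))$. By Eq. (19) and a finite net in $\mathcal T$, with probability $1-o(1)$,

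$$\mathrm{tr}(\Gamma\Sigma(\pi))\ge\frac2\eta\left[F(\alpha,Q+\eta\Gamma)-F(\alpha,Q)\right]-o(1)\quad\text{for all }\Gamma\in\mathcal T.\tag{21}$$

Next, take $K$ independent copies of the pair defined by $\pi$, and draw $g$ from $\nu$. Apply $g$ to the $K$ histories at each time. Let $U$ be the last output and $B$ the list of the $s-1$ earlier outputs. For fixed $\pi$, define

$$\Lambda^-(\pi)=E\psi_\beta(\mathrm{Prob}\{U=1\mid g,\mathbf M,B\}),\qquad\Lambda^+(\pi)=E\psi_\beta(\mathrm{Prob}\{U=1\mid g,\mathbf M\}).$$

We show that

$$\partial_\alpha F\ge E\Lambda^-(\pi)-o(1),\tag{22}$$

$$\partial_\alpha F\le E\Lambda^+(\pi)+o(1)\quad\text{if }R=\beta\Gamma_0.\tag{23}$$

Let $\mathcal R_i$ be $\mathcal O$ with $f_i$ and $Y_i$ removed. Differentiation in $\alpha$ gives

$$\partial_\alpha F=\frac1n\sum_iI(X_i,U_i;Y_i\mid\mathcal R_i,f_i).\tag{24}$$

Let $\tilde f$ be a new independent unit that reads the network without feeding back. Denote the histories of its $K$ inputs by $\tilde X$, its last output by $\tilde U$, and its earlier outputs by $\tilde B$. Put $B_i=(x_i(1),\ldots,x_i(s-1))$. We need two approximations.

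First, specifying $\mathbf X$ constrains each unit separately. Given $(\mathbf X,\mathcal R_i)$, the unit $f_i$ therefore has the law of $\tilde f$ conditioned on $\tilde B=B_i$. The histories are asymptotically uniform, so $\mathrm{Prob}\{\tilde B=B_i\mid\mathbf X\}\to2^{1-s}$ in probability. Hence, up to $o(1)$ in total variation,

$$\mathrm{Law}(\mathbf X,\mathcal R_i,f_i)=2^{s-1}1\{\tilde B=B_i\}\,\mathrm{Law}(\mathbf X,\mathcal R_i,\tilde f).\tag{25}$$

Second, condition on $\tilde f$ and on any one of $\mathcal R_i$, $(\mathcal R_i,X_i)$, or $\mathcal O$. We claim that the law of $\tilde X$ is then within $o(1)$, in mean total variation, of the product of the $\mu_j$ at the inputs of $\tilde f$.

To see this, note that the independence and symmetry of the units give $I(\mathbf X;f_i)\le H(\mathbf X)/n\le s\ln2$. Also, $f_i$ and $\mathcal R_i$ are independent given $\mathbf X$. Before pinning, passing from $\mathcal R_i$ to $(\mathcal O,X_i)$ thus supplies at most $(2s+1)\ln2$ of information about $\mathbf X$. Regard $\tilde X$ as $K$ further pins. By the chain rule, the information supplied about $\tilde X$, summed over $m$, is at most $K(2s+1)\ln2$.

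Similarly, let $H_m$ be the entropy of the history of a random unit given the data with $m$ pins. The relative entropy of the law of $\tilde X$ given $\mathcal O$ from the product of its marginals is $\sum_{k<K}(H_m-H_{m+k})$. Its sum over $m$ is at most $K^2s\ln2$. Both quantities have average $O(1/L)$, and Pinsker's inequality proves the claim.

We can now estimate the terms of Eq. (24). Conditioning also on $X_i$, and using the definition of $\sigma(R)$, we find that the $i$th term is at least $E\psi_\beta(\mathrm{Prob}\{U_i=1\mid\mathcal R_i,f_i,X_i\})$. This functional is Lipschitz in total variation, because $(a+b)\psi_\beta(a/(a+b))$ is Lipschitz for finite $\beta$. By the two approximations, it equals $2^{s-1}E\Lambda_{B_i}(\pi)+o(1)$, where $\Lambda_b$ is the contribution of the event $B=b$ to $\Lambda^-$. Each value of $B_i$ occurs for a fraction $2^{1-s}+o(1)$ of the units. Averaging over $i$ proves Eq. (22).

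For Eq. (23), let $\ell(p,u)$ be the relative entropy of the law of $\sqrt\beta u+N$ from the mixture with weights $p$ and $1-p$ on $u=1$ and $u=-1$. This function is bounded and continuous. If $U=1$ with probability $p$, then $E\ell(p',U)\ge\psi_\beta(p)$, with equality at $p'=p$.

We use as $p'$ the function $\mathrm{Prob}\{\tilde U=1\mid\mathcal R_i,\tilde f\}$ evaluated at $f_i$. By the two approximations, the $i$th term of Eq. (24) is at most

$$2^{s-1}E\left[1\{\tilde B=B_i\}\,\ell(\tilde p,\tilde U)\right]+o(1),\qquad\tilde p=\mathrm{Prob}\{\tilde U=1\mid\mathcal O,\tilde f\}.$$

The average over $i$ is $E\ell(\tilde p,\tilde U)+o(1)=E\Lambda^+(\pi)+o(1)$, as required.

## VI. Upper bound on the exponent

We prove by induction on $s$ that, for every $\epsilon>0$, there is $\tau>0$ such that

$$\liminf_{n\to\infty}I_s(R)\ge h_s(\sigma(R))-\epsilon\tag{26}$$

for all $R$ and all unbiased $\nu$ with $\tau(\nu)\le\tau$. Statement (i) follows from Eqs. (20) and (26) by taking $R=\beta\Gamma_0$ and $\beta\to\infty$. Allowing all matrices $R$ is what lets the induction absorb correlations between different times.

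For $s=0$, we have $I_0(R)=h_0(\sigma(R))$. For $s\ge1$, choose $\tau$ so that Eq. (26) holds at $s-1$ and $\tau\le\epsilon\tau'$, where $\tau'$ is given by Sec. IV for $|\mathcal V|=2^{s-1}$. By Markov's inequality, $g$ has an influence above $\tau'$ with probability at most $\epsilon$.

We use a comparison argument in the spirit of the Hamilton–Jacobi approach to inference [13,21]. With $\beta=\sigma(R)$ and a small $\kappa>0$, define

$$\Pi(\alpha,r)=\max_{0\le z\le1}\left[(1-\alpha)\Psi_\beta(z)-rz/2-\epsilon z^2\right],$$

$$\Omega(\alpha)=\min_{Q\succeq0}\left[F(\alpha,Q)+\Pi(\alpha,\sigma(Q))+\kappa\,\mathrm{tr}\,Q\right].$$

Because $\Psi_\beta$ is concave, the maximizer $z$ is unique and is $1/(4\epsilon)$-Lipschitz in $r$. We have $\partial_r\Pi=-z/2$ and $\partial_\alpha\Pi=-\Psi_\beta(z)$. Both $F$ and $\Pi$ lie in $[0,\ln2]$, so the minimizers $Q$ lie in a compact set independent of $n$ and $\alpha$.

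Fix $\alpha$ and a minimizer $Q$. Let $r=\sigma(Q)$, and let $z$ be the corresponding maximizer. For $\Gamma\in\mathcal T$, minimality and $\sigma(Q+\eta\Gamma)\ge r+\eta$ give

$$\frac2\eta\left[F(\alpha,Q+\eta\Gamma)-F(\alpha,Q)\right]\ge z-\frac\eta{8\epsilon}-2\kappa|\mathcal X|^3.\tag{27}$$

Choose $\eta$ and $\kappa$, independently of $n$, so that a shift of the argument by $\eta/(4\epsilon)+4\kappa|\mathcal X|^3$ changes $\Psi_\beta$ by at most $\epsilon$.

The mean $n^{-1}\sum_j\mu_j$ tends in probability to the uniform law. We can make it exactly uniform by mixing $\pi$, with weight $o(1)$, with observations that reveal $X$ completely. This changes $\Sigma$ and $\Lambda^-$ by $o(1)$. Equations (21) and (27) now verify condition (10), with the slightly reduced value of $z$, with probability $1-o(1)$. Equations (11) and (22) then give

$$\partial_\alpha F(\alpha,Q)\ge\Psi_\beta(z)-4\epsilon$$

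for all large $n$, uniformly in $\alpha$ and the minimizer.

Using the same $Q$ as a competitor at smaller $\alpha$, we see that the Lipschitz function $\Omega$ satisfies $\Omega'\ge\partial_\alpha F+\partial_\alpha\Pi\ge-4\epsilon$ almost everywhere. The induction hypothesis holds uniformly on compact sets of $Q$, because $I_{s-1}$ is uniformly Lipschitz and $h_{s-1}\circ\sigma$ is continuous. Together with Eq. (18), we obtain

$$I_s(R)+o(1)\ge\Omega(1)\ge\Omega(0)-4\epsilon\ge\inf_r\left[h_{s-1}(r)+\Psi_\beta^*(r)\right]-6\epsilon-o(1).$$

The choice of $\tau$ did not involve $R$ or $K$. Replacing $\epsilon$ by $\epsilon/6$ completes the induction and proves (i).

## VII. Exponent of majority vote networks

For majority vote units and fixed finite $\beta$,

$$\Lambda^+(\pi)\le\Psi_\beta\big(\mathrm{tr}(\Gamma_0\Sigma(\pi))\big)+\delta_K,\tag{28}$$

where $\delta_K\to0$ as $K\to\infty$, uniformly in $\pi$. It suffices to check this along sequences for which $\mathrm{tr}(\Gamma_0\Sigma(\pi))=E\,\mathrm{Var}(y\mid M)$ converges to some $z$. Given the inputs and their observations, the pair

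$$\Big(K^{-1/2}\sum_kw_ky_k,\ \ K^{-1/2}\sum_kw_kE[y_k\mid M_k]\Big)$$

is Gaussian. By the law of large numbers, it converges in law to $(W_1,W_{1-z})$. Predict the sign of the first component from the second by the function that defines $p_z$. The expected loss $\ell$ is at least $\Lambda^+(\pi)$. It converges to $\Psi_\beta(z)$, because the loss is bounded and almost surely continuous under the limit law. This proves Eq. (28).

The derivative of Gaussian mutual information with respect to the signal-to-noise ratio is half the posterior variance [22]. Equations (23) and (28) therefore give, for every $r\ge0$,

$$\frac d{d\alpha}F\big(\alpha,(1-\alpha)r\Gamma_0\big)=\partial_\alpha F-\frac r2E\,\mathrm{tr}(\Gamma_0\Sigma(\pi))\le\Psi_\beta^*(r)+\delta_K+o(1).$$

Integration yields $I_s(\beta\Gamma_0)\le I_{s-1}(r\Gamma_0)+\Psi^*_\beta(r)+\delta_K+o(1)$. By induction,

$$\limsup_{K\to\infty}\,\limsup_{n\to\infty}I_s(\beta\Gamma_0)\le h_s(\beta).\tag{29}$$

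Statement (ii) follows from Eqs. (20) and (29) and statement (i).

We turn to (iii). Equation (29) and the second relation in Eq. (20) also hold if an independent majority vote network is drawn at every step. In the derivation, $f_i$ is then the unit used at step $s$, the earlier networks belong to $\mathcal R_i$, and Eq. (25) holds exactly with its prefactor replaced by 1.

For this redrawn network, the distance between two orbits is exactly a Markov chain with binomial transitions. Its distance law is the $K$th Bernstein polynomial of $\varphi$, which converges uniformly to $\varphi$. Summing over the at most $(n+1)^t$ sequences of distances bounds the growth rate of $ES_t$ by Eq. (8) with that polynomial in place of $\varphi$. Jensen's inequality and the lower semicontinuity of $D$ now give $\gamma_t\le c_t^{\rm M}$.

To bound $c_t^{\rm M}$, we use

$$H(d)\le-\ln\left[\varphi(d)^2+(1-\varphi(d))^2\right].\tag{30}$$

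By symmetry, it suffices to check $d\le1/2$. If $\varphi\ge1/4$, put $u=1-2\varphi\le1/2$. Then $1-2d=\sin(\pi u/2)\ge\sqrt2u$, and Pinsker's inequality gives $\ln2-H(d)\ge u^2\ge\ln(1+u^2)$. This is Eq. (30). If $\varphi\le1/4$, then $d<0.15$ and $H(d)\le d\ln(e/d)\le1.13\sqrt d$. The right side of Eq. (30) is concave in $\varphi$, so it is at least $4\varphi\ln(8/5)\ge1.19\sqrt d$.

For any $d'$, Jensen's inequality gives $-H(d')-2D(d'\|\varphi)\le\ln[\varphi^2+(1-\varphi)^2]$. Combining it with Eq. (30), we obtain

$$D\big(d'\|\varphi(d)\big)\ge\tfrac12\left[H(d)-H(d')\right].$$

The sum in Eq. (8) is therefore at least $H(d_0)/2$, and $c_t^{\rm M}\le(\ln2)/2$.

Finally, for $\beta=\infty$ we have $Ev_u^2\ge Ev_0^2=2/\pi$ in Eq. (6), so $\Psi_\infty^*(2/\pi)=\ln2-1/\pi$. The choice $r=0$ in Eq. (7) shows that $h_s(\beta)\le h_0(\beta)\le\frac12\ln(1+\beta)$. Hence $\gamma_t\ge1/\pi-\frac12\ln(1+2/\pi)>0.07$, which completes the proof of (iii).

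## VIII. Discussion and conclusions

We determined the largest typical exponent of state concentration that unbiased units can reach as their influences vanish. At every fixed time it equals $\gamma_t$, and majority vote networks attain it as $K\to\infty$. In this sense, the advantage of the majority vote found in Ref. [3] among four types of network extends to all robust unbiased Boolean functions.

The optimum is itself modest. The number of states that have a $t$-step ancestor is the sum of $1/S_t$ over the initial states. By (i) and (iii), for any given $t$ and $\epsilon$, a sufficiently robust unbiased network has at least $2^{(1/2-\epsilon)n}$ such states with probability tending to 1. The numerical values $c_t^{\rm M}\approx0.157$, $0.205$, $0.225$, and $0.232$ for $t=1,\ldots,4$ [3] indicate an even smaller loss of information. By (iii), the Markov formula bounds the typical exponent of every such network, up to $\epsilon$, whether or not the Markov assumption holds for it.

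Neither hypothesis can be dropped. Constant units have zero influence and give $S_1=2^n$. Units that copy one input are unbiased but not robust. For them, the statistics of random mappings [23] give $n^{-1}\ln S_t\to(1-u_t)\ln2$, where $u_0=1$ and $u_{t+1}=1-e^{-u_t}$. This exponent tends to $\ln2$ as $t$ grows.

Our proofs take $n\to\infty$ with $K$ and $t$ fixed. They do not cover $K\propto n$ or determine transient lengths. We also leave open whether every robust unit that nearly attains $\gamma_t$ must be close to a weighted majority vote.

## References

[1] S. A. Kauffman, J. Theor. Biol. **22**, 437 (1969).

[2] S. Amari, Kybernetik **14**, 201 (1974).

[3] S. Amari, H. Ando, T. Toyoizumi, and N. Masuda, *State concentration exponent as a measure of quickness in Kauffman-type networks*, arXiv:1202.6526.

[4] B. Derrida and Y. Pomeau, Europhys. Lett. **1**, 45 (1986).

[5] U. Bastolla and G. Parisi, *Attractors in fully asymmetric neural networks*, arXiv:cond-mat/9708215.

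[6] T. Toyoizumi and H. Huang, *Structure of attractors in randomly connected networks*, arXiv:1502.01091.

[7] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, Ann. Math. **171**, 295 (2010).

[8] C. Borell, Z. Wahrsch. Verw. Gebiete **70**, 1 (1985).

[9] G. Kindler, R. O'Donnell, and D. Witmer, *Remarks on the Most Informative Function Conjecture at fixed mean*, arXiv:1506.03167.

[10] G. Györgyi, Phys. Rev. A **41**, 7097 (1990).

[11] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019).

[12] M. Gabrié *et al.*, *Entropy and mutual information in models of deep neural networks*, NeurIPS (2018).

[13] H.-B. Chen and J. Xia, *Free energy of multi-layer generalized linear models*, arXiv:2108.12615.

[14] A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborová, *Information-theoretic thresholds from the cavity method*, arXiv:1611.00814.

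[15] H. Föllmer, in *Stochastic Differential Systems* (Springer, 1985), p. 156.

[16] E. Mossel and J. Neeman, *Robust optimality of Gaussian noise stability*, arXiv:1210.4126.

[17] A. De, E. Mossel, and J. Neeman, *Majority is Stablest: Discrete and SoS*, arXiv:1211.1001.

[18] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, J. Comput. Syst. Sci. **68**, 702 (2004).

[19] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[20] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008).

[21] J.-C. Mourrat, Ann. H. Lebesgue **4**, 453 (2021).

[22] D. Guo, S. Shamai, and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).

[23] P. Flajolet and A. M. Odlyzko, *Random mapping statistics*, in *EUROCRYPT '89* (Springer, 1990), p. 329.
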